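\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\Des}{\mathrm{Des}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Learning Sparse Linear Causal DAGs with Arbitrarily Many Latent Confounders: A Tail Dichotomy under a Faithfulness Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulant methods recover the sparsest DAG of a generic linear non-Gaussian acyclic model with latent confounders (LvLiNGAM) for each fixed number of confounders. The required cumulant order grows with that number, which leaves open whether one sample size can suffice for all numbers of confounders.

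We answer this question for the DAG among the $p$ observed variables. We assume boundedly many observed parents per variable, bounded effects among observed variables, observed scale at most $\sigma$, and a faithfulness margin $\gamma$. Bows and signed coefficients are allowed, and the number and distributions of the independent confounders are otherwise arbitrary. In this class, a finite sample size suffices for every $\sigma$ if and only if the disturbance law has no exponential moment. For every disturbance law and all large $\sigma$, we bound the minimax sample size above and below through one explicit function of its tail. For Student's $t$ disturbances with $\nu>1/2$ degrees of freedom, it is $(\sigma/\gamma)^{2\nu+o(1)}\log p$. The upper bound uses a bounded analogue of cumulants that needs no moments. The lower bound hides a light-tailed disturbance exactly among countably many confounders.
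\end{abstract}

\section{Introduction}\label{sec:intro}

Non-Gaussian disturbances make a linear causal DAG identifiable from observational data \citep{shimizu}. Much of this survives the addition of finitely many independent latent confounders \citep{hoyer}. The columns of the mixing matrix remain identifiable up to order and scale \citep{eriksson}, and under faithfulness they determine the ancestral relationships \citep{saleh}. For generic coefficients, the generating DAG is the sparsest member of its observational equivalence class \citep{yang,schkoda}.

Estimation is harder. The method of \citet{wang} does not need the number of latent variables, but it excludes bows, that is, confounded parent--child pairs. \citet{schkoda} handle bows through rank conditions on cumulants, subject to a local bound on the number of latent variables. \citet{cai} remove that bound by residualizing the observed variables. Their aim is to recover the sparsest DAG from finite samples with no restriction on the number of confounders. Both methods, however, use cumulants of order greater than $\ell+2$ for a pair with $\ell$ confounders, and neither comes with a bound on the sample size.

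Known lower bounds suggest that this aim may be out of reach. In fixed dimension, overcomplete independent component analysis can require a sample size exponential in a power of the number of sources \citep{anderson,xiao}. With confounders, causal orientation is not statistically decidable in general \citep{genin}.

A separate line of work uses extremes. \citet{gnecco} consistently estimate a causal order when all sources, including the hidden ones, are regularly varying with comparable tails. Confounders with heavier tails are a recognized obstacle to this approach. They have been handled by conditioning on the confounder or a proxy \citep{pasche,leimenstoll}.

In this paper, we determine when one sample size suffices for every number of confounders. We work in a class with bounded observed in-degree, effects and scale, and with a faithfulness margin (Definition~\ref{def:class}). Nothing else is assumed about the distributions of the confounders. The answer is governed by the tail of the disturbance $\xi\sim F$, centered at its median, through
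\begin{equation}\label{eq:H}
H_F(\tau)=\inf\bigl\{y\ge1:\ \PP(\tau|\xi|\ge y)\ge e^{-y}\bigr\},\qquad \inf\emptyset=\infty .
\end{equation}
For scale $\sigma$ above a threshold and margin $\gamma$, the minimax sample size lies between
\[
e^{H_F(C\gamma/\sigma)}\log p\qquad\text{and}\qquad e^{(2+\varepsilon)H_F(c\varepsilon\gamma/\sigma)}\log p
\]
for every $\varepsilon\in(0,1]$, up to lower-order factors. Two constructions lead to these bounds.

First, we replace the monomials that define cumulants by bounded functions of exponential type. The resulting \emph{bounded cumulants} are still additive over independent sources. We choose the functions so that all sources outside a given cone together contribute little, while a heavy-tailed source near the axis of the cone cannot be cancelled. The confounders never have to be counted or separated from one another.

Second, we show that a disturbance with an exponential moment can be exchanged for countably many confounders without changing the observed distribution. The directions of these confounders stay a fixed distance away from the direction of the disturbance.

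For the class above, the contributions are: (1) an algorithm that recovers the observed DAG with a sample size that does not depend on the number of confounders, whenever the disturbance law has no exponential moment (Theorem~\ref{thm:upper}); (2) a lower bound for every disturbance law, which shows that this tail condition is necessary at large scales (Theorem~\ref{thm:lower} and Corollary~\ref{cor:dichotomy}); (3) the exact leading exponent of the sample complexity for power-law disturbances of index above $1/2$ and for lognormal disturbances (Corollary~\ref{cor:rates}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Canonical LvLiNGAM}

There are $p\ge2$ observed variables $\bm X$ and $q$ latent variables $\bm L$, related by
\begin{equation}\label{eq:model}
\bm X=\bm\Lambda\bm L+\bm B\bm X+\bm e,\qquad\text{or equivalently}\qquad \bm X=\bm M\bm u,\quad \bm u=(\bm L^\top,\bm e^\top)^\top .
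\end{equation}
The components $u_h$ of $\bm u$ are independent, and we call them \emph{sources}. The entry $m_{ih}$ of $\bm M$ is the total effect of $u_h$ on $X_i$. The observed DAG $\mathcal G^O$ has an edge $i\to j$ when $b_{ji}\neq0$. We write $\Pa(j)$, $\Anc(j)$ and $\Des(j)$ for the parents, ancestors and descendants of $j$ in $\mathcal G^O$, none of which contains $j$. We also allow $q=\infty$, in which case the series in \eqref{eq:model} must converge almost surely.

Fix an integer $d\ge1$, a bound $K\ge1$, a margin $\gamma\in(0,1/2]$, a scale $\sigma>0$, and a nondegenerate law $F$ with median zero. Let $\xi\sim F$. Throughout, $|\cdot|$ is the Euclidean norm and $\sinc y=(\sin y)/y$. The letters $c,C$ denote positive constants that depend only on $d$ and $K$ unless stated otherwise.

\begin{definition}\label{def:adm}
Let $S\subseteq\Anc(j)$ with $|S|\le d$, and put $U=S\cup\Pa(j)$. The set $S$ is \emph{admissible} for $j$ if there is $\bm\beta\in[-K,K]^S$ with the following property. For each $s\in U$, some column of $\bm M$ has a multiple $\bm v$ such that
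\begin{equation}\label{eq:adm}
v_s=1,\qquad |v_j-\bm\beta^\top\bm v_S|<\gamma,\qquad |v_i|<\gamma+K\,\bm 1\{i\in\Des(s)\}\quad(i\in U\setminus\{s\}).
\end{equation}
\end{definition}

Thus, up to an error $\gamma$, each $X_s$ has a source that could serve as its disturbance and that disappears from $X_j-\bm\beta^\top\bm X_S$.

\begin{definition}\label{def:class}
The class $\mathcal M=\mathcal M(F,\sigma,\gamma,d,K)$ consists of the models \eqref{eq:model} that satisfy the following conditions.
\begin{itemize}
\item[(A1)] \emph{Tails.} $\PP(|e_i-\operatorname{med}(e_i)|\ge x)\ge\PP(|\xi|\ge x)$ for all $i$ and $x>0$.
\item[(A2)] \emph{Scale.} $\PP(|X_i|>\sigma)\le\eta:=10^{-6}/d$ for all $i$.
\item[(A3)] \emph{Sparsity.} $|\Pa(j)|\le d$ for all $j$, and the entries of $\bm B$ and $(\bm I-\bm B)^{-1}$ lie in $[-K,K]$.
\item[(A4)] \emph{Edge margin.} $|m_{jh}|\ge\gamma|m_{ih}|$ for every edge $i\to j$ and every source $u_h$.
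\item[(A5)] \emph{Parent margin.} Every set that is admissible for $j$ contains $\Pa(j)$.
\end{itemize}
For $\delta\in(0,1/20]$, let $N^*$ be the least sample size at which some estimator returns $\mathcal G^O$ with probability at least $1-\delta$ in every model of $\mathcal M$ with finite $q$.
\end{definition}

A variable may have any number of latent parents, and a latent variable may have any number of children. The latent variables may lack moments, and their tails may be heavier than those of the disturbances.

Condition (A4) is a quantitative form of faithfulness. Condition (A5) is a quantitative form of the statement that $\mathcal G^O$ is sparsest. Indeed, equivalent representations arise by swapping a disturbance with a latent variable that has the same observed descendants \citep{saleh}. If such a representation has direct and total effects bounded by $K$, then each of its parent sets of size at most $d$ is admissible. Hence $\mathcal G^O$ is the unique sparsest observed DAG among these representations.

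The next proposition, proved in Appendix~\ref{app:margin}, shows that the margin is generically positive and need not shrink as confounders are added.

\begin{proposition}\label{prop:margin}
\begin{enumerate}
\item If $\bm B$ and $\bm\Lambda$ are nonnegative and the nonzero entries of $\bm B$ are at least $\gamma$, then \textup{(A4)} holds.
\item Let $q<\infty$, let $\bm\Lambda$ be arbitrary, and let $|\Pa(j)|\le d$ for all $j$. Draw the nonzero entries of $\bm B$ independently from densities bounded by $D\ge1$. With probability at least $1-\delta$, \textup{(A4)} and \textup{(A5)} hold with $\gamma=c\,\delta D^{-1}(p+q)^{-3d-1}$.
\item Suppose that \textup{(A3)--(A5)} hold. Replace each latent variable by any number of latent variables whose columns of $\bm M$, after rescaling, agree with its column up to relative error $c\gamma$ in every entry. Then \textup{(A4)} and \textup{(A5)} hold with margin $\gamma/2$.
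\end{enumerate}
\end{proposition}

We call $F$ \emph{heavy-tailed} if $\E e^{t|\xi|}=\infty$ for every $t>0$. The function $H_F$ is nonincreasing, and the infimum in \eqref{eq:H} is attained when it is finite. Moreover,
\begin{equation}\label{eq:heavy}
F\text{ is heavy-tailed}\iff H_F(\tau)<\infty\ \text{ for every }\tau>0 .
\end{equation}
Indeed, $H_F(\tau)=\infty$ gives $\E e^{\tau|\xi|/2}<\infty$. Conversely, an exponential moment and Markov's inequality give $H_F(\tau)=\infty$ for small $\tau$.

\subsection{Bounded Cumulants}\label{sec:cumulants}

For $r>0$, let $\mathcal B_r$ be the space of bounded continuous functions on $\R^l$ whose restriction to every line, parametrized by length, extends to an entire function of exponential type at most $r$. It is a Banach space under the supremum norm. For a random vector $\bm Z$, put
\[
A_{\bm Z}\psi=\E\,\psi(\cdot+\bm Z),\qquad \Delta_{\bm z}\psi=\psi(\cdot+\bm z)-\psi,\qquad \zeta(\bm Z)=\E\min(1,r^2|\bm Z|^2).
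\]

\begin{definition}
Let $\bm Z^{(1)},\bm Z^{(2)},\dots$ be independent copies of $\bm Z$. The \emph{bounded cumulant} of $\bm Z$ associated with $\psi\in\mathcal B_r$ is
\begin{equation}\label{eq:kappa}
\kappa_{\bm Z}[\psi]=(\log A_{\bm Z})\psi(\bm0)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\,\E\,\Delta_{\bm Z^{(1)}}\cdots\Delta_{\bm Z^{(j)}}\psi(\bm 0),
\end{equation}
whenever the series converges.
\end{definition}

If $\psi$ is replaced by a monomial and the moments exist, the series terminates and equals the corresponding ordinary cumulant. The logarithm of the characteristic function is a standard tool in source separation \citep{yeredor,goyal}, and logarithmic convolution series are used in decompounding \citep{buchmann}. Taking the logarithm on $\mathcal B_r$ gives the following two properties without moment assumptions. The proof is in Appendix~\ref{app:cumulants}.

\begin{lemma}\label{lem:cum}
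Let $\bm Z=\sum_h\bm Z_h$ be a finite or almost surely convergent sum of independent symmetric vectors with $\sum_h\zeta(\bm Z_h)\le10^{-3}$, and let $\psi\in\mathcal B_r$.
\begin{enumerate}
\item The series \eqref{eq:kappa} converges, $\kappa_{\bm Z}[\psi]=\sum_h\kappa_{\bm Z_h}[\psi]$, and $|\kappa_{\bm Z_h}[\psi]|\le4\zeta(\bm Z_h)\|\psi\|_\infty$.
\item Let $\Psi\ge\max(2,\|\psi\|_\infty)$ and $\delta'\le1/2$. From $C\Psi^2\log\Psi\,\log(1/\delta')$ copies of $\bm Z$, one can estimate $\kappa_{\bm Z}[\psi]$ within $0.003$ with probability at least $1-\delta'$.
\end{enumerate}
\end{lemma}

\section{Proposed Method}\label{sec:method}

The method repeatedly asks whether some source moves a variable $Y_0$ while leaving a vector $\bm Y_1$ nearly unchanged. We first construct a test for this question and then apply it to residualized variables. The proofs for this section are in Appendix~\ref{app:upper}.

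Fix $\varepsilon\in(0,1]$ and $H\ge1$, and set
\[
n_*=\left\lceil\frac{(1+\varepsilon/2)H}{2\arsinh\gamma}\right\rceil\le\frac{2H}{\gamma},\qquad b=\frac r{n_*},\qquad \Omega(y)=1-\sinc^2(y/2).
\]
Let $T_n$ be the Chebyshev polynomial of degree $n$. For $\bm z=(z_0,\bm z_1)$ and $0\le n\le n_*$, define
\begin{equation}\label{eq:psi}
\psi_n(\bm z)=T_n\!\left(1+2\,\frac{\gamma^2z_0^2-|\bm z_1|^2}{|\bm z|^2}\,\Omega(b|\bm z|)\right),\qquad \psi_n(\bm 0)=1.
\end{equation}
Outside the cone $|\bm z_1|<\gamma|z_0|$, we have $|\psi_n|\le1$. Along the axis of the cone, $\psi_{n_*}$ grows exponentially until it reaches about $e^H$, and then it levels off. Amplification by Chebyshev polynomials is a familiar device in statistical estimation \citep[e.g.,][]{wu}.

\begin{theorem}\label{thm:cone}
The functions $\psi_n$ belong to $\mathcal B_r$ and satisfy $\|\psi_n\|_\infty\le e^{(1+\varepsilon/2)H+1}$. Let $\bm Y=(Y_0,\bm Y_1)=\sum_h\bm a_hu_h$, where $\bm a_h=(a_{0h},\bm a_{1h})$. Let $\bm u'$ be an independent copy of $\bm u$, and put $\bm Z_h=\bm a_h(u_h-u_h')$ and $\bm Z=\sum_h\bm Z_h$. Suppose that $\sum_h\zeta(\bm Z_h)\le10^{-3}$.
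\begin{enumerate}
\item If $|\bm a_{1h}|\ge\gamma|a_{0h}|$ for all $h$, then $\max_{n\le n_*}\kappa_{\bm Z}[\psi_n]\le0.004$.
\item Suppose that some source satisfying the tail bound in \textup{(A1)} has $a_{0h}=1$ and $|\bm a_{1h}|\le\varepsilon\gamma/4$. If $H\ge H_F(\varepsilon\gamma r/32)$, then $\max_{n\le n_*}\kappa_{\bm Z}[\psi_n]\ge0.013$.
\end{enumerate}
\end{theorem}

Item 2 puts no condition on the directions of the other sources. Those inside the cone can have bounded cumulants of either sign, so for a fixed $n$ they may cancel the signal. The proof therefore stops at the first $n$ at which the sources in the cone become visible. At that degree the first term of \eqref{eq:kappa}, which is nonnegative for each of them, still dominates the other terms.

We take
\begin{equation}\label{eq:r}
r=\frac{\sqrt\eta}{\sigma K\sqrt{5d}}
\end{equation}
and form copies of $\bm Z$ by subtracting pairs of observations of $\bm Y$. The procedure $\textsc{Test}(Y_0,\bm Y_1)$ estimates each $\kappa_{\bm Z}[\psi_n]$ by Lemma~\ref{lem:cum}. It \emph{fires} if some estimate exceeds $0.008$.

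To find parents, we apply the test to residuals $X_i-\alpha_iX_s$. This is the update used by \citet{cai}. They obtain $\alpha_i$ as a root of a polynomial whose degree grows with the number of confounders. We instead search the grid $\mathcal T$ of multiples of $\varepsilon\gamma/(12dK)$ in $[-K,K]$ and let the test certify a value.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Proposed Method}
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $N$ observations of $\bm X$ and the parameters $\sigma,\gamma,d,K,\varepsilon,H,\delta$.
\begin{enumerate}
\item For all $i\ne j$, draw $i\to j$ unless $\textsc{Test}(X_i,X_j)$ fires. Let $\widehat{\Anc}$ and $\widehat{\Des}$ be given by the transitive closure.
\item For each $j$, say that $S\subseteq\widehat{\Anc}(j)$ with $|S|\le d$ \emph{passes} if some $\bm\beta\in\mathcal T^S$ has the following property. For every $U$ with $S\subseteq U\subseteq\widehat{\Anc}(j)$ and $|U|\le2d$, and every $s\in U$, there is $\bm\alpha\in\mathcal T^{U\setminus\{s\}}$, vanishing outside $\widehat{\Des}(s)$, such that
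\[
\textsc{Test}\Bigl(X_s,\ \bigl((X_i-\alpha_iX_s)_{i\in U\setminus\{s\}},\ X_j-\bm\beta^\top\bm X_S\bigr)\Bigr)\quad\text{fires.}
\]
\item Return a smallest passing set as the parent set of $j$, or the empty set if none passes.
\end{enumerate}
\hrule\medskip

\begin{theorem}\label{thm:upper}
There are constants $c,C$ with the following property. Let $\varepsilon\in(0,1]$ and $H_F(c\varepsilon\gamma/\sigma)\le H<\infty$, and suppose that
\begin{equation}\label{eq:upper}
N\ \ge\ C\,H\,e^{(2+\varepsilon)H}\log\frac{pH}{\varepsilon\gamma\delta}.
\end{equation}
Then Algorithm 1 returns $\mathcal G^O$ with probability at least $1-\delta$ in every model of $\mathcal M$, whether $q$ is finite or infinite. With the same probability, Step 1 returns the true ancestral relationships under \textup{(A1)}, \textup{(A2)} and \textup{(A4)} alone. For that step one may set $d=K=1$, whatever the degrees and effects are.
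\end{theorem}

For fixed $d$ and $K$, the number of operations is polynomial in $p$, $N$ and $1/(\varepsilon\gamma)$. The algorithm uses $F$ only through the upper bound $H$. As an example, the simulations of \citet{cai} use lognormal sources and coefficients of at least $1/2$. By Proposition~\ref{prop:margin}, (A4) holds in that design with $\gamma=1/2$ on every graph.

\section{Lower Bounds}\label{sec:lower}

This section shows that the dependence on the tail in Theorem~\ref{thm:upper} is unavoidable. The proofs are in Appendices~\ref{app:sweep} and~\ref{app:lower}.

\subsection{Results}

\begin{theorem}\label{thm:lower}
There are constants $c,C$, and for each $F$ a threshold $\sigma_0=\sigma_0(F,d)$, such that the following hold for all $\sigma\ge\sigma_0$ and $\gamma\in(0,1/2]$. They hold even if every disturbance is known to have exactly the law $F$.
\begin{enumerate}
\item $N^*\ge c\,e^{H_F(C\gamma/\sigma)}\log(p/\delta)$.
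\item If $F$ has a density $f$, then for $\lambda=\sigma/\gamma$ and every $\vartheta\in(0,1]$,
\[
N^*\ge c_\vartheta\,\lambda^{1+2\vartheta}\left(\int_{|x|\ge\lambda}f(x)^2|x|^{2+2\vartheta}\,dx\right)^{-1}\log(p/\delta),
\]
where $c_\vartheta>0$ depends only on $d$ and $\vartheta$.
\item If $H_F(C\gamma/\sigma)=\infty$, then for $p=2$ the class $\mathcal M$ contains a model with the edge $1\to2$ and countably many confounders in which $(X_1,X_2)$ and $(X_2,X_1)$ have the same distribution.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with \eqref{eq:heavy}, give the dichotomy.

\begin{corollary}\label{cor:dichotomy}
Fix $p,d,K,\gamma$ and $\delta$. The minimax sample size $N^*$ of the class $\mathcal M$ is finite for every $\sigma$ if and only if $F$ is heavy-tailed. If $F$ has an exponential moment, then $N^*=\infty$ for all large $\sigma$.
\end{corollary}

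For common heavy-tailed laws, the bounds give explicit rates.

\begin{corollary}\label{cor:rates}
Fix $F,d$ and $K$, and let $\lambda=\sigma/\gamma\to\infty$ with $\sigma\ge\sigma_0$. The following hold uniformly in $p$ and $\delta$, with each law centered at its median.
\begin{enumerate}
\item If $F$ has a density with $f(x)+f(-x)\asymp x^{-\nu-1}$ as $x\to\infty$, where $\nu>1/2$, then
\[
N^*=\lambda^{2\nu+o(1)}\log(p/\delta).
\]
\item If $F$ is lognormal with log-variance $\varsigma^2$, then
\[
N^*=\exp\bigl\{(1+o(1))\,\varsigma^{-2}\log^2\lambda\bigr\}\log(p/\delta).
\]
\item If $F$ is Weibull with shape $k<1$, then $N^*=\exp\{\Theta(\lambda^{k/(1-k)})\}\log(p/\delta)$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}

Uniform, Laplace and exponential disturbances all fall on the negative side of Corollary~\ref{cor:dichotomy}. For them, each faithful model with finitely many non-Gaussian confounders has an identifiable causal direction. Yet at large scales no sample size works for all such models, even with two observed variables, an edge coefficient of one, and margin $1/2$. Thus non-Gaussianity gives identifiability for each $q$, while uniformity over the number and laws of the confounders requires heavy tails.

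Some margin is necessary for every $F$, because $H_F(\tau)\to\infty$ as $\tau\to0$. For random coefficients, Proposition~\ref{prop:margin} supplies a margin that is polynomially small in $p+q$. Under (A1)--(A3) with power-law disturbances, Theorem~\ref{thm:upper} then gives a sample size polynomial in $p$, $q$ and $\sigma$ for arbitrary $\bm\Lambda$. The degree of the polynomial depends only on $\nu$ and $d$.

\section{Conclusion}

For sparse observed DAGs with bounded effects, bounded scale and a faithfulness margin, we characterized when one sample size suffices for any number of confounders with any distributions. This happens at every scale exactly when the disturbance law has no exponential moment.

The results have several limitations. For a general $F$, the exponents in the two bounds differ by a factor of about two and by the constant inside $H_F$. The lower bounds use some heavy-tailed confounders, so they do not cover classes in which all confounders are required to be light-tailed. The method recovers the observed DAG but not the latent-to-observed graph, and it takes the parameters of the class as input. Finally, the constants are far too conservative for practical use, and we report no experiments.

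\begin{thebibliography}{99}\small

\bibitem[Anderson et~al.(2014)]{anderson}
J.~Anderson, M.~Belkin, N.~Goyal, L.~Rademacher, and J.~Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. In \emph{COLT}, 2014.

\bibitem[Beurling(1989)]{beurling}
A.~Beurling. Balayage of Fourier--Stieltjes transforms. In \emph{Collected Works}, vol.~2. Birkh\"auser, 1989.

\bibitem[Boas(1954)]{boas}
R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[Buchmann and Gr\"ubel(2003)]{buchmann}
B.~Buchmann and R.~Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Annals of Statistics}, 31, 2003.

\bibitem[Cai and Hara(2026)]{cai}
M.~Cai and H.~Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.

\bibitem[Eriksson and Koivunen(2004)]{eriksson}
J.~Eriksson and V.~Koivunen. Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Processing Letters}, 11, 2004.

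\bibitem[Feller(1971)]{feller}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

\bibitem[Genin(2021)]{genin}
K.~Genin. Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. In \emph{NeurIPS}, 2021.

\bibitem[Gnecco et~al.(2021)]{gnecco}
N.~Gnecco, N.~Meinshausen, J.~Peters, and S.~Engelke. Causal discovery in heavy-tailed models. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Goyal et~al.(2014)]{goyal}
N.~Goyal, S.~Vempala, and Y.~Xiao. Fourier PCA and robust tensor decomposition. In \emph{STOC}, 2014.

\bibitem[Hoyer et~al.(2008)]{hoyer}
P.~O. Hoyer, S.~Shimizu, A.~J. Kerminen, and M.~Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{International Journal of Approximate Reasoning}, 49, 2008.

\bibitem[Leimenstoll and Schienle(2026)]{leimenstoll}
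L.~Leimenstoll and M.~Schienle. Identification and inference for causal effects in extremes under general conditions. arXiv:2608.22957, 2026.

\bibitem[Lindner et~al.(2018)]{lindner}
A.~Lindner, L.~Pan, and K.~Sato. On quasi-infinitely divisible distributions. \emph{Transactions of the American Mathematical Society}, 370, 2018.

\bibitem[Pasche et~al.(2023)]{pasche}
O.~C. Pasche, V.~Chavez-Demoulin, and A.~C. Davison. Causal modelling of heavy-tailed variables and confounders with application to river flow. \emph{Extremes}, 26, 2023.

\bibitem[Salehkaleybar et~al.(2020)]{saleh}
S.~Salehkaleybar, A.~Ghassami, N.~Kiyavash, and K.~Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Schkoda et~al.(2024)]{schkoda}
D.~Schkoda, E.~Robeva, and M.~Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

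\bibitem[Shimizu et~al.(2006)]{shimizu}
S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem[Wang and Drton(2023)]{wang}
Y.~S. Wang and M.~Drton. Causal discovery with unobserved confounding and non-Gaussian data. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Wu and Yang(2019)]{wu}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Xiao et~al.(2026)]{xiao}
W.~Xiao, Y.~Fang, H.~Chen, S.~Jia, V.~D. Calhoun, and Y.~Bi. Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852, 2026.

\bibitem[Yang et~al.(2022)]{yang}
Y.~Yang, A.~Ghassami, M.~Nafea, N.~Kiyavash, K.~Zhang, and I.~Shpitser. Causal discovery in linear latent variable models subject to measurement error. In \emph{NeurIPS}, 2022.

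\bibitem[Yeredor(2000)]{yeredor}
A.~Yeredor. Blind source separation via the second characteristic function. \emph{Signal Processing}, 80, 2000.

\end{thebibliography}

\appendix

\section{Properties of Bounded Cumulants}\label{app:cumulants}

We use two classical facts \citep[Chapters 6 and 11]{boas}. If $g$ is entire of exponential type at most $r$ and $|g|\le1$ on $\R$, then $|g(x+\ii y)|\le e^{r|y|}$, and $|g'|\le r$ on $\R$ (Bernstein's inequality). The first fact shows that $\mathcal B_r$ is complete and is preserved by $A_{\bm Z}$. The second gives
\begin{equation}\label{eq:bern}
\|\Delta_{\bm z}\|\le\min(2,r|\bm z|)\quad\text{on }\mathcal B_r .
\end{equation}

\noindent\textbf{Proof of Lemma~\ref{lem:cum}}

Since $\Delta_{\bm z}+\Delta_{-\bm z}=-\Delta_{\bm z}\Delta_{-\bm z}$, every symmetric vector $\bm V$ satisfies
\begin{equation}\label{eq:AI}
\|A_{\bm V}-I\|\le\tfrac12\E\min(4,r^2|\bm V|^2)\le2\zeta(\bm V).
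\end{equation}
For a finite sum,
\[
\min(1,r^2|\bm Z|^2)\le\sum_h\bm1\{r|\bm Z_h|>1\}+r^2\Bigl|\sum_h\bm Z_h\bm1\{r|\bm Z_h|\le1\}\Bigr|^2 .
\]
The truncated summands are independent and centered, so $\zeta(\bm Z)\le\sum_h\zeta(\bm Z_h)$. Dominated convergence extends this to infinite sums.

By \eqref{eq:AI}, the logarithmic series for $A_{\bm Z}$ and for each $A_{\bm Z_h}$ converge in norm, and $\|\log A_{\bm Z_h}\|\le4\zeta(\bm Z_h)$. These operators commute. Applying \eqref{eq:AI} to the tails of the sum shows that $\prod_hA_{\bm Z_h}$ converges to $A_{\bm Z}$ in norm. Hence $A_{\bm Z}=\exp\Sigma$, where $\Sigma=\sum_h\log A_{\bm Z_h}$. As $\|\Sigma\|<\log2$, we have $\log A_{\bm Z}=\Sigma$. This proves Item 1.

For Item 2, let $J=\lceil\log_2(10^3\Psi)\rceil$. From a block of $J$ copies of $\bm Z$, compute
\[
\sum_{j=1}^J\frac{(-1)^{j-1}}j\,\Delta_{\bm Z^{(1)}}\cdots\Delta_{\bm Z^{(j)}}\psi(\bm0).
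\]
This takes $2^J=O(\Psi)$ evaluations of $\psi$. By \eqref{eq:bern} and independence, the $j$th term has $L^2$ norm at most $\Psi(4\zeta(\bm Z))^{j/2}\le2^{-j}\Psi$. The statistic therefore has variance at most $\Psi^2$ and bias at most $2^{-J}\Psi\le0.001$. By Chebyshev's inequality, an average over $C\Psi^2$ blocks is within $0.002$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median of $C\log(1/\delta')$ such averages is that close with probability at least $1-\delta'$. \hfill$\blacksquare$

\medskip
The smallness condition in Lemma~\ref{lem:cum} follows from the scale of the observed variables, however many sources there are.

\begin{lemma}\label{lem:scale}
Assume \textup{(A2)}, and let $r$ be given by \eqref{eq:r}. Suppose that $\bm Y$ is the image of at most $2d+1$ coordinates of $\bm X$ under a linear map of norm at most $K\sqrt{5d}$. Then $\sum_h\zeta(\bm Z_h)\le10^{-3}$, in the notation of Theorem~\ref{thm:cone}.
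\end{lemma}

\begin{proof}
Put $r_0=\sqrt\eta/\sigma$ and $S_{ih}=m_{ih}(u_h-u'_h)$. The characteristic function $\phi_{ih}$ of $S_{ih}$ takes values in $[0,1]$. Since $\PP(|\sum_hS_{ih}|>2\sigma)\le2\eta$, for $|t|\le r_0$ we have
\[
1-\prod_h\phi_{ih}(t)\le2t^2\sigma^2+4\eta\le6\eta .
\]
Hence $\sum_h(1-\phi_{ih}(t))\le-\log(1-6\eta)\le7\eta$. Average over $t\in[0,r_0]$ and use $1-\sinc y\ge\min(1,y^2)/7$. This gives $\sum_h\E\min(1,r_0^2S_{ih}^2)\le49\eta$. Finally, $\min(1,r^2|\bm Z_h|^2)\le\sum_i\min(1,r_0^2S_{ih}^2)$, where $i$ ranges over the coordinates used, and $49(2d+1)\eta<10^{-3}$.
\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:method}}\label{app:upper}

If $\omega$ has the triangular density on $[-1,1]$, then $\Omega(y)=2\E\sin^2(\omega y/2)$. For real $y$,
\begin{equation}\label{eq:omega}
\max(0,1-4/y^2)\le\Omega(y)\le\min(1,y^2/2).
\end{equation}
The function $\sqrt\Omega$ is subadditive on $\R$, because $\sqrt{2\Omega(y)}=\|e^{\ii\omega y}-1\|_{L^2}$. The identity $|\sin(x+\ii y)|^2=\sin^2x+\sinh^2y$ gives
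\begin{equation}\label{eq:omegaC}
|\Omega(x+\ii y)|\le\Omega(x)+2\sinh^2(y/2).
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:cone}}

The function $\Omega(bw)/w^2$ is even and entire of exponential type $b$, so it is an entire function of $w^2$. Along a line $\bm z+t\bm v$ with $|\bm v|=1$, the squared norm is a monic quadratic in $t$. Hence the argument of $T_n$ in \eqref{eq:psi} is entire of type at most $b$ in $t$, and $\psi_n$ has type at most $nb\le r$. For real $\bm z$, that argument lies in $[-1,1+2\gamma^2]$. Since
\[
T_n(1+2x^2)=\cosh(2n\arsinh x),
\]
we get $\|\psi_n\|_\infty\le e^{2n_*\arsinh\gamma}\le e^{(1+\varepsilon/2)H+1}$.

Discard the sources with $\bm a_h=\bm0$. For the others, write $\bm Z_h=\bm v_hS_h$, where $\bm v_h=\bm a_h/|\bm a_h|$ and $S_h$ is a symmetric scalar. Put $\zeta_h=\zeta(\bm Z_h)$. By \eqref{eq:kappa}, $\kappa_{\bm Z_h}[\psi_n]$ equals the bounded cumulant of $S_h$ associated with the function $x\mapsto\psi_n(x\bm v_h)$.

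\smallskip\noindent\emph{Step 1: sources outside the cone.}
If $|\bm a_{1h}|\ge\gamma|a_{0h}|$, this function is bounded by one. Lemma~\ref{lem:cum} in dimension one gives $|\kappa_{\bm Z_h}[\psi_n]|\le4\zeta_h$. All such sources together contribute at most $0.004$ in absolute value. This proves Item 1.

\smallskip\noindent\emph{Step 2: sources inside the cone.}
For each remaining $h$, define $\theta_h\in(0,\gamma]$ by $\theta_h^2=\gamma^2v_{0h}^2-|\bm v_{1h}|^2$. Then
\[
\psi_n(x\bm v_h)=\cosh g_{nh}(x),\qquad g_{nh}(x)=2n\arsinh\bigl(\theta_h\sqrt{\Omega(bx)}\bigr).
\]
Put $W_{nh}=\E\cosh g_{nh}(S_h)-1\ge0$ and $\rho_{nh}=2W_{nh}+13\zeta_h$. We claim that
\begin{equation}\label{eq:lin}
\rho_{nh}\le1/2\quad\Longrightarrow\quad\bigl|\kappa_{\bm Z_h}[\psi_n]-W_{nh}\bigr|\le\rho_{nh}^2 .
\end{equation}

Write $g=g_{nh}$. The function $\arsinh$ is increasing and subadditive on $[0,\infty)$, so $g$ is even, bounded and subadditive. By \eqref{eq:omega}, $g(x)\le r|x|$. Consequently,
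\begin{equation}\label{eq:lip}
|g(x+s)-g(x)|\le g(s)\le r|s|.
\end{equation}
Consider the Banach space of entire functions $\varphi$ for which
\[
\|\varphi\|_g=\sup_{x,y\in\R}|\varphi(x+\ii y)|\,e^{-g(x)-r|y|}<\infty .
\]
The polynomial $T_n(1+w)$ has nonnegative coefficients in $w$, since its roots are negative. Hence, for $z=x+\ii y$,
\[
\bigl|T_n(1+2\theta_h^2\Omega(bz))\bigr|\le\exp\Bigl\{2n\arsinh\bigl(\theta_h\sqrt{|\Omega(bz)|}\bigr)\Bigr\}\le e^{g(x)+nb|y|}.
\]
The last step uses $\theta_h\sqrt{|\Omega(bz)|}\le\theta_h\sqrt{\Omega(bx)}+\sinh(b|y|/2)$, which follows from \eqref{eq:omegaC}. So the restriction of $\psi_n$ to the line has norm at most one in this space.

By \eqref{eq:lip}, translation by a real $s$ has norm at most $e^{g(s)}$. Cauchy's estimate on circles of radius $1/r$ gives $\|\varphi''\|_g\le2e^{\sqrt2}r^2\|\varphi\|_g\le9r^2\|\varphi\|_g$. If $r|s|\le1$, Taylor's formula therefore bounds the norm of $(\Delta_s+\Delta_{-s})/2$ by $9er^2s^2/2\le13r^2s^2$. If $r|s|>1$, that norm is at most
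\[
e^{g(s)}+1\le2(\cosh g(s)-1)+3 .
\]
Taking expectations gives $\|A_{S_h}-I\|\le\rho_{nh}$ on this space. The first term of \eqref{eq:kappa} is $W_{nh}$. Since $|\varphi(0)|\le\|\varphi\|_g$, the other terms sum to at most $\sum_{j\ge2}\rho_{nh}^j/j\le\rho_{nh}^2$ in absolute value. This proves \eqref{eq:lin}.

\smallskip\noindent\emph{Step 3: the signal grows gradually.}
Let $W_n=\sum_hW_{nh}$, summed over the sources inside the cone. Then $W_0=0$. For $n<n_*$ we have $g_{n+1,h}\le g_{nh}+1$, so
\[
\cosh g_{n+1,h}-1\le3(\cosh g_{nh}-1)+2 .
\]
We use this when $r|x|>1$. When $r|x|\le1$, we use $\cosh g_{n+1,h}(x)-1\le r^2x^2$ instead. It follows that
\begin{equation}\label{eq:growth}
W_{n+1}\le3W_n+2\sum_h\zeta_h\le3W_n+0.002 .
\end{equation}

\smallskip\noindent\emph{Step 4: the signal becomes large.}
Let $h$ be the source in Item 2, and put $g=g_{n_*h}$. Then
\[
\theta_h^2\ge\gamma^2\,\frac{1-\varepsilon^2/16}{1+\varepsilon^2/64}\ge\gamma^2(1-\varepsilon/12).
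\]
For $|x|\ge x_0:=8/(\varepsilon b)$, \eqref{eq:omega} gives $\Omega(bx)\ge1-\varepsilon/12$. By concavity of $\arsinh$,
\[
g(x)\ge(1-\varepsilon/12)\,2n_*\arsinh\gamma\ge(1-\varepsilon/12)(1+\varepsilon/2)H\ge H .
\]
For $0<|x|<x_0$, let $l=\lceil x_0/|x|\rceil\le2x_0/|x|$. Subadditivity and $n_*\le2H/\gamma$ give
\[
g(x)\ge\frac{g(lx)}{l}\ge\frac{H|x|}{2x_0}\ge\tau|x|,\qquad\tau:=\frac{\varepsilon\gamma r}{32}.
\]
Thus $g(x)\ge\min(\tau|x|,H)$ for all $x$.

Let $y=H_F(\tau)\in[1,H]$. The symmetrization inequality states that $\PP(|u-u'|\ge x)\ge\frac12\PP(|u-\operatorname{med}(u)|\ge x)$. Since $|\bm a_h|\ge1$, it yields $\PP(\tau|S_h|\ge y)\ge e^{-y}/2$. Therefore
\[
W_{n_*}\ge\tfrac12e^{-y}(\cosh y-1)=\tfrac14(1-e^{-y})^2>0.09 .
\]

\smallskip\noindent\emph{Step 5: the first crossing.}
Let $n\le n_*$ be the least index with $W_n\ge0.02$. By \eqref{eq:growth}, $W_n\le0.062$. Hence $\sum_h\rho_{nh}\le2W_n+0.013<1/2$. Additivity, Step 1 and \eqref{eq:lin} now give
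\[
\kappa_{\bm Z}[\psi_n]\ge W_n-(2W_n+0.013)^2-0.004 .
\]
The right side is concave in $W_n$ and exceeds $0.013$ at both $0.02$ and $0.062$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}}

Consider the tests in Step 1 and those that Step 2 would run given the true ancestral relationships. This is a fixed family of at most $(Cp/(\varepsilon\gamma))^{C}$ tests. Each uses at most $2d+1$ coordinates of $\bm X$, through a matrix with at most $5d$ nonzero entries, all in $[-K,K]$. So Lemma~\ref{lem:scale} applies.

Choose $c$ so that $c\varepsilon\gamma/\sigma=\varepsilon\gamma r/32$. Apply Lemma~\ref{lem:cum} with $\Psi=e^{(1+\varepsilon/2)H+1}$, and take a union bound over the tests and over $n\le n_*$. Under \eqref{eq:upper}, all estimates are within $0.003$ of their targets with probability at least $1-\delta$. On this event, no test covered by Item 1 of Theorem~\ref{thm:cone} fires, and every test covered by Item 2 fires.

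If $i\to j$ is an edge, (A4) implies that $\textsc{Test}(X_i,X_j)$ does not fire. If $i\notin\Anc(j)$, then $e_i$ has coefficients $(1,0)$ in $(X_i,X_j)$, so the test fires. The relation drawn in Step 1 thus contains every edge and is contained in the ancestral relation. Its transitive closure is the ancestral relation. This argument used neither (A3) nor (A5).

Next, $S=\Pa(j)$ passes. Let $\bm\beta$ be the true coefficient vector, rounded toward zero to the grid. Given $U$ and $s$, let $\bm\alpha$ be the vector of total effects of $e_s$, rounded in the same way. Before rounding, $e_s$ has coefficient one in $X_s$ and zero in every residual. After rounding, its coefficient vector in the residuals has norm at most
\[
(2d+dK)\,\frac{\varepsilon\gamma}{12dK}\le\frac{\varepsilon\gamma}4 .
\]
So the test fires.

Conversely, suppose that $S$ passes with $\bm\beta$, and take $U=S\cup\Pa(j)$. For each $s\in U$ a test fires, so some source has $|\bm a_{1h}|<\gamma|a_{0h}|$ in that test. Its column, divided by $m_{sh}$, satisfies \eqref{eq:adm}. Thus $S$ is admissible, and (A5) gives $S\supseteq\Pa(j)$. Hence $\Pa(j)$ is the unique smallest passing set. \hfill$\blacksquare$

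\section{Exchanging a Disturbance for Confounders}\label{app:sweep}

We move the logarithm of a characteristic function from a coordinate axis onto lines that avoid both axes, without changing it near the origin. Moving a measure while preserving its Fourier transform on a given set is the balayage of \citet{beurling}. We need an explicit version with the correct dependence on $\gamma$.

Write $\hat\mu(t)=\int e^{\ii tx}\,d\mu(x)$, and let $\|\mu\|$ be the total variation norm. Put
\[
\Theta=\{\theta\in\mathbb Q:\ |\theta|\ge2\gamma,\ |1+\theta|\ge2\gamma\}.
\]
Since $\gamma\le1/2$, every $\theta\in\Theta$ satisfies $|\theta|\ge\gamma|1+\theta|$ and $|1+\theta|\ge\gamma|\theta|$.

\begin{lemma}\label{lem:sweep}
There is an absolute constant $C_0\ge2$ with the following property. Let $r>0$, and let $\tilde\xi$ have characteristic function $\phi$. Suppose that
\[
\rho:=C_0\,\E\bigl[\min(1,r|\tilde\xi|)\,e^{C_0\gamma r|\tilde\xi|}\bigr]\le1/2 .
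\]
Then there are real signed measures $\mu_\theta$ on $\R$, $\theta\in\Theta$, with $\mu_\theta(\R)=0$ and $\sum_\theta\|\mu_\theta\|\le2\rho$, such that
\begin{equation}\label{eq:sweep}
\log\phi(t_2)=\sum_{\theta\in\Theta}\hat\mu_\theta\bigl(\theta t_1+(1+\theta)t_2\bigr)\qquad\text{whenever }|t_1|+|t_2|\le r .
\end{equation}
\end{lemma}

\begin{proof}
Fix $j\ge1$ and $x_1,\dots,x_j\in\R$. We first represent $\Pi(t)=\prod_{i\le j}(e^{\ii x_it}-1)$. Put
\[
m=j+\Bigl\lceil r\sum_i|x_i|\Bigr\rceil,\qquad I=\{k\in\mathbb Z:k/m\notin\Theta\},\qquad n=|I|+j+1 .
\]
Then $0\in I$ and $|I|\le8\gamma m+2$. Consequently,
\begin{equation}\label{eq:n}
n\le8m\qquad\text{and}\qquad n\le12j+8\gamma r\sum_i|x_i| .
\end{equation}
Define
\[
G(y)=\sinc^n(y/n)\prod_{l\in I\setminus\{0\}}(1-y/l).
\]
We have $\prod_{l\in I\setminus\{0\}}(1+n/|l|)\le\binom{2n}{n}^2\le16^n$. Treating $|y|\le n$ and $|y|>n$ separately gives
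\begin{equation}\label{eq:G}
|G(y)|\le16^n\min(1,n/|y|)^{j+2}.
\end{equation}
The function $G$ is integrable and has exponential type one, so its Fourier transform is supported in $[-1,1]$. Poisson summation gives $\sum_kG(k)e^{\ii k(\pi+\omega)}=0$ for $|\omega|\le1$. Now $G(0)=1$, and $G$ vanishes on $I\setminus\{0\}$. With $w_k=(-1)^{k+1}G(k)$, we obtain
\begin{equation}\label{eq:one}
\sum_{k\notin I}w_ke^{\ii k\omega}=1\qquad(|\omega|\le1).
\end{equation}

Let $|t_1|+|t_2|\le r$, and put $t^{(k)}=t_2+(k/m)(t_1+t_2)$. The function $\Pi$ is a linear combination of exponentials $e^{\ii xt}$ with $|x|\le\sum_i|x_i|$. Apply \eqref{eq:one} to each of them with $\omega=x(t_1+t_2)/m$. This gives
\begin{equation}\label{eq:Pi}
\Pi(t_2)=\sum_{k\notin I}w_k\Pi(t^{(k)}),\qquad |t^{(k)}|\le r_k:=r(1+|k|/m).
\end{equation}

Fix a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$, and let $\chi_k(x)=r_k\chi(r_kx)$. The convolution of the $j$ functions $\chi_k(\cdot-x_i)-\chi_k$ has integral zero, and its Fourier transform equals $\Pi$ on $[-r_k,r_k]$. Its $L^1$ norm is at most
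\[
\prod_iC\min(1,r_k|x_i|)\le C^j(1+|k|/m)^j\prod_i\min(1,r|x_i|),
\]
where $C$ is absolute. Assign $w_k$ times this convolution to $\theta=k/m$. By \eqref{eq:Pi}, these measures represent $\Pi(t_2)$ in the form of the right side of \eqref{eq:sweep}. By \eqref{eq:G} and \eqref{eq:n},
\[
\sum_k|w_k|(1+|k|/m)^j\le16^n(1+n/m)^j\sum_k\min(1,n/|k|)^2\le16^n\,9^j\,(4n+1).
\]
Using \eqref{eq:n} again, the total norm of the measures is at most
\[
\prod_{i\le j}C_0\min(1,r|x_i|)\,e^{C_0\gamma r|x_i|}
\]
for an absolute constant $C_0\ge2$.

The construction is measurable in $(x_1,\dots,x_j)$. Averaging over independent copies of $\tilde\xi$ represents $(\phi(t_2)-1)^j$ by measures of total norm at most $\rho^j$. In particular, $|\phi(t_2)-1|\le1/2$. Multiply by $(-1)^{j-1}/j$ and sum over $j$ to obtain \eqref{eq:sweep}.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:lower}}\label{app:lower}

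A bar denotes exchange of the two coordinates of a vector or a distribution. Let $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Then $\mathsf h$ is a metric, and $\mathsf h^2$ is bounded by both the total variation distance and the $\chi^2$ divergence.

\begin{lemma}\label{lem:pairs}
Let $P$ be the law of a two-variable model in $\mathcal M$ with finite $q$ and the edge $1\to2$. If $\mathsf h^2=\mathsf h^2(P,\bar P)\le1/2$, then $N^*\ge c\log(p/\delta)/\mathsf h^2$ for every $p\ge2$.
\end{lemma}

\begin{proof}
Take $\lfloor p/2\rfloor$ independent pairs, each with law $P$ or $\bar P$ according to a fair coin. If $p$ is odd, add an isolated variable that satisfies (A1) and (A2), for example one with the law of a coordinate of $P$. In the application below we give it the law $F$, which satisfies both conditions there. Every resulting model lies in $\mathcal M$.

Le Cam's inequality gives $\int\min(dP^N,d\bar P^N)\ge\frac12(1-\mathsf h^2)^{2N}$. So the Bayes error for the orientation of one pair is at least $\frac14(1-\mathsf h^2)^{2N}$. The posterior factorizes over the pairs, and therefore so does the optimal probability of orienting all of them. Success with probability $1-\delta$ requires
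\[
\tfrac14\lfloor p/2\rfloor(1-\mathsf h^2)^{2N}\le-\log(1-\delta)\le2\delta .
\]
Hence $4N\mathsf h^2\ge\log(p/(24\delta))\ge c\log(p/\delta)$, because $p/\delta\ge40$.
\end{proof}

We use Lemma~\ref{lem:pairs} only when $\PP(|\xi|>\sigma)\le\eta$, with the isolated variable drawn from $F$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}}

\smallskip\noindent\emph{Step 1: constants and truncation.}
In this proof, $r=C_1/\sigma$. Let $R_1,R_2$ be independent with characteristic function $(1-2|t|/r)_+$. Their density is at most $4/(\pi rx^2)$. We can therefore choose $C_1=C_1(d)$ so that $\PP(|R_i|>\sigma/10)\le\eta/20$.

Let $\tau=C_2\gamma/\sigma$, where $C_2\ge2$ is chosen below, and put $H=H_F(\tau)$. For $\sigma\ge\sigma_0$ we may assume that
\[
\PP(|\xi|>\sigma/10)\le\eta/20\qquad\text{and}\qquad\PP(|\xi|\ge\sigma/C_2)<e^{-C_2}.
\]
The second inequality implies $H>C_2$. Take $y\in[2,H)$, and let $\tilde\xi$ be $\xi$ conditioned on $\tau|\xi|<y$. The discarded probability is $\pi_0:=\PP(\tau|\xi|\ge y)<e^{-y}$. If $H=\infty$, we also allow $y=\infty$, in which case $\tilde\xi=\xi$ and $\pi_0=0$.

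By \eqref{eq:H}, $\PP(\tau|\tilde\xi|\ge x)\le2e^{-x}$ for all $x\ge1$. Hence $\E e^{a\tau|\tilde\xi|}-1\le Ca$ for $0\le a\le1/2$. With $a=C_0C_1/C_2$, the quantity $\rho$ in Lemma~\ref{lem:sweep} satisfies
\[
\rho/C_0\le2\,\E\min(1,C_1|\xi|/\sigma)+CC_0C_1/C_2 .
\]
Choose first $C_2=C_2(d)$ and then $\sigma_0=\sigma_0(F,d)$ so large that $2\rho\le\eta/5$.

\smallskip\noindent\emph{Step 2: the model.}
Split the measures of Lemma~\ref{lem:sweep} into positive and negative parts, $\mu_\theta=\mu_\theta^+-\mu_\theta^-$. This is the usual way to realize a signed L\'evy measure \citep{lindner}. Let $L_\theta^\pm$ be independent compound Poisson variables with L\'evy measures $\mu_\theta^\pm$, and omit those that vanish identically. Put
\[
\bm V^\pm=\sum_{\theta\in\Theta}(\theta,1+\theta)\,L_\theta^\pm,\qquad \bm R=(1,2)R_1+(2,1)R_2 .
\]
The total intensity is at most $\eta/5$, so almost surely only finitely many terms are nonzero.

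By \eqref{eq:sweep} and $\mu_\theta(\R)=0$, the characteristic functions of $(0,\tilde\xi)+\bm V^-$ and $\bm V^+$ agree when $|t_1|+|t_2|\le r$. The characteristic function of $\bm R$ vanishes outside this set. As in Khinchin's example of a convolution factor that cannot be cancelled \citep[Section XV.2]{feller}, we obtain
\begin{equation}\label{eq:exchange}
(0,\tilde\xi)+\bm V^-+\bm R\ \overset d=\ \bm V^++\bm R .
\end{equation}
Here and below, all summands are independent. With $e_1,e_2\sim F$, let $P$ be the law of
\begin{equation}\label{eq:hard}
\bm X=(1,1)e_1+(0,1)e_2+\bm V^-+\bar{\bm V}^++\bm R .
\end{equation}
This is a model \eqref{eq:model} with $b_{21}=1$. Each latent variable is non-Gaussian and has both observed variables as children.

Conditions (A1) and (A3) are immediate. Every column $(a_1,a_2)$ has $|a_2|\ge\gamma|a_1|$. This is (A4). It also shows that the empty set is not admissible for $j=2$, which is (A5). With probability at least $1-2\eta/5$, all the $L_\theta^\pm$ vanish and $e_1,e_2,R_1,R_2$ are at most $\sigma/10$ in absolute value. Then $|X_i|\le0.6\sigma$, so (A2) holds.

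Keeping only finitely many of the $L_\theta^\pm$ preserves all five conditions. It changes $P$ in total variation by at most the omitted intensity, which can be made arbitrarily small. Hence the bound of Lemma~\ref{lem:pairs} applies to $P$ itself whenever $\mathsf h^2(P,\bar P)<1/2$.

\smallskip\noindent\emph{Step 3: Items 1 and 3.}
Let $P_*$ be the law of \eqref{eq:hard} with $e_2$ replaced by $\tilde\xi$. By \eqref{eq:exchange}, it is the law of
\[
(1,1)e_1+\bm V^++\bar{\bm V}^++\bm R .
\]
Thus $P_*=\bar P_*$. The total variation distance between $P$ and $P_*$ is at most $\pi_0$, so
\[
\mathsf h^2(P,\bar P)\le2\pi_0\le2e^{-y}<1/2 .
\]
Applying Lemma~\ref{lem:pairs} and letting $y\uparrow H$ proves Item 1. If $H=\infty$, the choice $y=\infty$ gives $P=P_*=\bar P$, which proves Item 3.

\smallskip\noindent\emph{Step 4: Item 2.}
Take $y=C_2$, so that $\xi$ is truncated at $\lambda=\sigma/\gamma$. If $\pi_0=0$, then $N^*=\infty$ by Step 3, so assume that $\pi_0>0$. We add confounders that mask the event $|e_2|\ge\lambda$. Constants may now depend on $\vartheta$.

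Let $w$ be the density proportional to $(1+|x|/\lambda)^{-1-\vartheta}$. It satisfies
\[
(w*w)(x)\le2w(x/2)\le Cw(x).
\]
Let $G_1,G_2$ be independent, each equal to zero with probability $1-\eta/20$ and drawn from $w$ otherwise. Let $U_1,U_2$ be independent and uniform on $[-\sigma/12,\sigma/12]$. Put
\[
\bm G=(\gamma,1)G_1+(-\gamma,1)G_2,\qquad\bm U=(1,2)U_1+(2,1)U_2 .
\]
Add $\bm U+\bm G+\bar{\bm G}'$ to \eqref{eq:hard}, where $\bm G'$ is an independent copy of $\bm G$. This vector is exchangeable, so the new $P_*$ still equals $\bar P_*$. The new columns satisfy the margin. With probability at least $1-3\eta/5$ we have $|X_i|\le0.85\sigma$. So the model stays in $\mathcal M$, and the conclusions of Steps 2 and 3 remain valid.

Given that $G_1$ and $G_2$ are both nonzero, $\bm G$ has density
\[
w_2(\bm x)=\frac1{2\gamma}\,w\Bigl(\frac{x_2+x_1/\gamma}2\Bigr)\,w\Bigl(\frac{x_2-x_1/\gamma}2\Bigr).
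\]
Let $Q$ be the law of $\bm G$, and let $g_*$ be the density of $\bm G+\bm U+(0,\tilde\xi)$. A shift by $\bm U+(0,\tilde\xi)$ moves each argument of $w$ by at most $\lambda$. Together with $w*w\le Cw$, this gives
\[
g_*\ge c\,w_2\ge c'\,(w_2*Q).
\]
Let $g_0$ be the density of $\bm U+(0,\xi)$ conditional on $|\xi|\ge\lambda$. The density of $\bm G+\bm U+(0,\xi)$ is $(1-\pi_0)g_*+\pi_0\,(g_0*Q)$. Adding common independent terms does not increase $\mathsf h$, so the $\chi^2$ bound gives
\begin{equation}\label{eq:chi}
\mathsf h^2(P,P_*)\le\pi_0^2\int\frac{(g_0*Q)^2}{g_*}\le C\pi_0^2\int\frac{(g_0*Q)^2}{w_2*Q}\le C\pi_0^2\int\frac{g_0^2}{w_2}.
\end{equation}
The last step uses the Cauchy--Schwarz inequality $(g_0*Q)^2\le\bigl((g_0^2/w_2)*Q\bigr)\,(w_2*Q)$.

The density of $\bm U$ is at most $C\sigma^{-2}$ and is supported in $[-\sigma/4,\sigma/4]^2$. By Cauchy--Schwarz again,
\[
\pi_0^2\,g_0(\bm x)^2\le C\sigma^{-3}\int_{|z|\ge\lambda}f(z)^2\,\bm1\{|x_1|\le\sigma/4,\ |x_2-z|\le\sigma/4\}\,dz .
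\]
Where the indicator equals one, $1/w_2(\bm x)\le C\gamma\lambda^2(|z|/\lambda)^{2+2\vartheta}$. Integrating over $\bm x$ in \eqref{eq:chi} yields
\[
\mathsf h^2(P,\bar P)\le4\,\mathsf h^2(P,P_*)\le C\lambda^{-1-2\vartheta}\int_{|z|\ge\lambda}f(z)^2|z|^{2+2\vartheta}\,dz .
\]
Lemma~\ref{lem:pairs} completes the proof. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:rates}}

The value $H_F(\tau)$ is the first $y\ge1$ with $-\log\PP(|\xi|\ge y/\tau)\le y$. As $\tau\to0$, the three cases give, respectively,
\[
H_F(\tau)\sim\nu\log(1/\tau),\qquad H_F(\tau)\sim\frac{\log^2(1/\tau)}{2\varsigma^2},\qquad H_F(\tau)\asymp\tau^{-k/(1-k)} .
\]
Note that $1/\gamma\le\lambda/\sigma_0$. The upper bounds follow from Theorem~\ref{thm:upper}, with $\varepsilon=1/\log\lambda$ in the first two cases and $\varepsilon=1$ in the third.

For the first two lower bounds, use Item 2 of Theorem~\ref{thm:lower}. In the power-law case, take $\vartheta<\min(1,\nu-1/2)$. The integral is then $O(\lambda^{1+2\vartheta-2\nu})$. In the lognormal case, take $\vartheta=1$. The integral is then $\exp\{-(1+o(1))\varsigma^{-2}\log^2\lambda\}$. The Weibull lower bound follows from Item 1 of Theorem~\ref{thm:lower}. \hfill$\blacksquare$

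\section{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

Item 1 follows from $m_{jh}\ge b_{ji}m_{ih}\ge0$.

For Item 2, note that the rows of $\bm M$ indexed by $\Anc(j)$ do not depend on the $j$th row of $\bm B$. Fix an edge $i\to j$ and a source $u_h$, and condition on all coefficients except $b_{ji}$. If $m_{ih}\ne0$, then $m_{jh}/m_{ih}$ equals $b_{ji}$ plus a constant. So the inequality in (A4) fails with probability at most $2D\gamma$. There are at most $dp(p+q)$ such inequalities.

Now suppose that $S$ is admissible for $j$ and omits a parent $i$. Let $\bm v^{(s)}$, $s\in U$, be the normalized columns in \eqref{eq:adm}. Let $\bm V$ be the $U\times U$ matrix with columns $\bm v^{(s)}_U$. In a causal order, $\bm V$ has unit diagonal. Its entries are at most $\gamma$ in absolute value above the diagonal and at most $K+1$ below it. For $\gamma\le c$, it follows that $\|\bm V^{-1}\|\le C$.

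Let $\bm b_j$ be the $j$th row of $\bm B$ restricted to $U$, written as a column. The structural equation for $X_j$ gives $v_j^{(s)}=\bm b_j^\top\bm v_U^{(s)}+l_s$. Here $l_s$ is the direct coefficient of the source on $X_j$, divided by its total effect on $X_s$. Extend $\bm\beta$ by zero to $U$. By \eqref{eq:adm}, every entry of $(\bm b_j-\bm\beta)^\top\bm V+\bm l^\top$ is less than $\gamma$ in absolute value. Since $\beta_i=0$,
\[
\bigl|b_{ji}+(\bm l^\top\bm V^{-1})_i\bigr|\le C\gamma .
\]
For a fixed choice of $j$, $i$, $S$ and the sources, neither $\bm V$ nor $\bm l$ depends on $b_{ji}$. So this event has probability at most $CD\gamma$. There are at most $C(p+q)^{3d+1}$ choices, and a union bound proves Item 2.

For Item 3, the replacement changes each ratio of two entries of a column by a factor $1+O(c\gamma)$. This gives (A4) with margin $\gamma/2$. Suppose that a normalized new column satisfies \eqref{eq:adm} with $\gamma/2$. Its entries on $U\cup\{j\}$ are then bounded by $C$, so they differ from those of the normalized old column by $O(c\gamma)$. For small $c$, the old column satisfies \eqref{eq:adm} with $\gamma$. Hence every set that is admissible in the new model with margin $\gamma/2$ is admissible in the old model, and (A5) follows. \hfill$\blacksquare$

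\end{document}
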